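\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bbm, upgreek, enumitem, hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\tv}{d_{\mathrm{tv}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SO}{\mathrm{SO}}
\DeclareMathOperator{\tr}{tr}

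\title{Dimension-free warm-start bounds for geodesic slice sampling with targets of arbitrary shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study geodesic slice sampling, run with one window of twice the diameter of the manifold, for targets that may be multimodal or have disconnected support.
The density must be lower semicontinuous, and it enters our bounds only through its $L^2$ norm relative to the uniform distribution.
On all real Stiefel, Grassmann and flag manifolds with their canonical metrics, the convergence time from a warm start is at most one fixed polynomial in this norm, the warmness and the inverse accuracy.
From most deterministic starting points, the dimension contributes only a polylogarithmic factor.
The same holds on compact manifolds of positive Ricci curvature, with exponents determined by bounds on the curvature, its derivative and the injectivity radius.
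In contrast, on the rotation group the time needed from the worst starting point can be exponential in the dimension, even for the uniform distribution on a connected set of at least half the volume.
\end{abstract}

\section{Introduction}
Quantitative guarantees for Markov chain Monte Carlo methods usually rest on the shape of the target distribution.
One assumes log-concavity, an isoperimetric inequality or a positive lower bound on the density, so that the chain never has to cross a region of very small probability.
Ideal slice sampling is an exception.
Its spectral gap is determined by the level set function, i.e.\ by the volumes of the superlevel sets of the density, wherever these sets lie \cite{NRS}.
However, it requires uniform samples from the superlevel sets and can rarely be implemented.
It is therefore natural to ask how much of this indifference to shape is retained by a practical slice sampler in high dimension.

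In this paper we address this question for geodesic slice sampling \cite{DGHR}, which applies the stepping-out and shrinkage procedures of Neal \cite{Neal} along a random geodesic of a Riemannian manifold.
Hasenpflug \cite{Has} proves that this sampler is uniformly ergodic for bounded densities with connected, relatively compact support.
The rate depends on the target mainly through the level set function.
It also contains a geometric factor, and the estimate of this factor in \cite{Has} is exponentially small in the dimension $d$ except on round spheres.
On spheres the loss is only of order $\sqrt d$ \cite{HHKR}.
This leaves open whether the level set function says anything useful on the high-dimensional Stiefel and Grassmann manifolds for which the sampler was designed.

We show that it does, provided one gives up the worst starting point.
Consider the sampler with one window of twice the diameter of the manifold.
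Let the target have a lower semicontinuous density with respect to the uniform distribution, and let $\Gamma$ be the squared $L^2$ norm of this density, which is determined by the level set function.
On every real Stiefel, Grassmann or flag manifold with its canonical metric, total variation distance $\varepsilon\le 1/2$ is reached within
\[
	(B\Gamma/\varepsilon)^C \qquad\text{and}\qquad \big(\Gamma\log(2d)/\varepsilon\big)^C
\]
steps, from a $B$-warm start and on average over deterministic starting points drawn from the target, respectively.
Here $C$ is a universal constant.
Theorem \ref{Thm: main} also covers general compact manifolds of positive Ricci curvature.
There the exponent depends on one scale invariant number, which compares the Ricci lower bound with bounds on the curvature tensor, its derivative and the injectivity radius.
Theorem \ref{Thm: lower} shows that the form of this result cannot be improved in two respects.
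On $\SO(N)$ the worst starting point can require $e^{cd}$ steps although $\Gamma\le2$, so no better proof can remove the exponential loss from \cite{Has}.
On a product of two spheres, a power of $1/\varepsilon$ is needed even on average.

The geometric content of the result is that any two sets of given relative volume are joined by a proportion of all geodesic segments that does not depend on the dimension (Corollary \ref{C: two sets}).
We deduce this by finding, below the geodesic random walk, a kernel that satisfies a dimension-free Harnack inequality.
On matrix manifolds this kernel is built from suprema of matrix von Mises--Fisher kernels.

We relate this to other work.
Dimension-free convergence of geodesic walks is known for the uniform distribution under positive, bounded sectional curvature \cite{MS, SS}.
Goyal and Shetty \cite{GS} treat geodesically convex sets.
Jiang \cite{Jiang} bounds the mixing time of geodesic walk Metropolis under bounds on the curvature tensor and its derivative, for targets with a smooth log-density and an isoperimetric inequality.
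None of these results allows modes separated by regions of zero density.
How random subspheres and great circles meet an arbitrary subset of the sphere is studied in \cite{KR, Gru}, and \cite{EKLM} establishes mixing for products of large subsets of compact groups.
For diffusion semigroups, dimension-free Harnack inequalities are due to Wang \cite{Wang}, and two-set estimates of our type are known as reverse hypercontractivity \cite{Bor, MOS}.
We also use the weak Poincar\'e method \cite{RW}, applied to slice sampling in \cite{PRSW}, and we employ a maximal inequality as in \cite{BHP}.

The paper is structured as follows.
Section \ref{S: notation} fixes the notation and states the known results that we need.
Section \ref{S: main} contains the main theorem, its proof and a discussion.
Appendices \ref{S: matrix} and \ref{S: bounded} construct the kernel with the Harnack inequality, and Appendix \ref{S: lower} proves the lower bounds.

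\section{Notation and manifold setting}\label{S: notation}
\paragraph{Basic notation.}
The letter $C$ denotes a universal constant that may change between occurrences, while $C_0,C_1,C_2\ge1$ are fixed universal constants.
We write $\uppi$ for the circle constant and $\tv$ for the total variation distance.
For a kernel $P$ we set $Pf(x)=\int f(y)P(x,\d y)$ and $\mu P=\int P(x,\cdot)\mu(\d x)$, and we call $P$ sub-Markov if $P1\le1$.
If $K$ is a Markov kernel that is reversible with respect to $\pi$, then
\begin{equation}\label{Eq: maximal}
	\Big\|\sup_{i\ge0}|K^if|\Big\|_{L^2(\pi)}\le4\|f\|_{L^2(\pi)} .
\end{equation}
This is Starr's maximal inequality \cite{Starr} (see also \cite{BHP}), which gives the constant $2$ for even $i$, applied to $f$ and $Kf$.

For matrices, and for operators on Euclidean spaces, let $\langle X,Y\rangle=\tr(X^\top Y)$.
We denote the Frobenius, operator and nuclear norms by $|X|$, $\|X\|$ and $\|X\|_1$.
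The last two are dual to each other, and $\|XY\|_1\le|X||Y|$.

\paragraph{Manifold setting.}
Throughout, $(\M,\mathfrak g)$ is a compact, connected Riemannian manifold without boundary, of dimension $d\ge2$ and diameter $D$.
Its Riemannian measure is $\nu_{\mathfrak g}$, and $\nu:=\nu_{\mathfrak g}/\nu_{\mathfrak g}(\M)$ is the uniform distribution.
We write $\sigma^{(x)}$ for the uniform distribution on the unit tangent sphere $U_x\M$, and $\upomega_{d-1}$ for the volume of $\mathbb S^{d-1}$.
We need the following objects.
\begin{enumerate}
	\item \textbf{Geodesic walk:} With $\gamma_{(x,v)}(\theta)=\Exp_x(\theta v)$, define the Markov kernel
	\[
		S(x,\sA):=\frac1D\int_{U_x\M}\int_0^D\one_{\sA}\big(\gamma_{(x,v)}(\theta)\big)\,\d\theta\,\sigma^{(x)}(\d v).
	\]
	\item \textbf{Curvature bounds:} For the curvature tensor $\mathcal R$, we denote by $\|\mathcal R\|$ and $\|\nabla\mathcal R\|$ the suprema of $|\mathcal R(u_1,u_2)u_3|$ and $|(\nabla_{u_4}\mathcal R)(u_1,u_2)u_3|$ over all points and unit tangent vectors.
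	\item \textbf{Matrix manifolds:} Let $N=n_1+\dots+n_l\ge3$ with $l\ge2$ and $n_i\ge1$.
	Let $H\subseteq\SO(N)$ be a group of block diagonal matrices with these block sizes that contains $\SO(n_1)\times\dots\times\SO(n_l)$.
	We call $\SO(N)/H$, with the quotient metric induced by $\langle\cdot,\cdot\rangle$, a matrix manifold, and we write $[g]=gH$.
	Let $\mathfrak m$ be the space of skew-symmetric matrices whose diagonal blocks vanish.
	The geodesics are the curves $\theta\mapsto[ge^{\theta Z}]$ with $Z\in\mathfrak m$, and they have speed $|Z|$.
	Up to a constant factor in the metric, this class contains the spheres, $\SO(N)$, and the connected real Stiefel, Grassmann and flag manifolds of dimension at least two with their canonical metrics \cite{EAS}.
	\item \textbf{Logarithmic Sobolev inequality:} We say that $\nu$ satisfies $\mathrm{LSI}(\kappa)$, $\kappa>0$, if $\kappa\,\mathrm{Ent}_\nu(f^2)\le2\int|\nabla f|^2\d\nu$ for all smooth $f$.
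	This holds if $\mathrm{Ric}\ge\kappa$, and by Herbst's argument it implies
	\begin{equation}\label{Eq: concentration}
		\nu(\sA)\nu(\sB)\le\exp\big(-\kappa\,\dist(\sA,\sB)^2/4\big)
	\end{equation}
	for Borel sets $\sA,\sB$, see \cite[Chapter 5]{BGLbook}.
	By a theorem of Bobkov, Gentil and Ledoux \cite{BGL}, it also implies that for bounded measurable $F$, $\Lambda>0$ and $QF(x):=\inf_y\{F(y)+\Lambda\,\dist(x,y)^2\}$,
	\begin{equation}\label{Eq: BGL}
		\|e^{QF}\|_{L^{1+\kappa/(2\Lambda)}(\nu)}\le\|e^F\|_{L^1(\nu)} .
	\end{equation}
\end{enumerate}

\section{Main result}\label{S: main}
Let $p:\M\to[0,\infty)$ be lower semicontinuous.
The sampler does not change when $p$ is multiplied by a constant, so we assume $\int p\,\d\nu=1$.
The target is $\pi:=p\,\nu$.
Set $\W:=\{p>0\}$, $\mathsf L(t):=\{p>t\}$ and
\[
	\Gamma:=\int_\M p^2\,\d\nu=\int_0^\infty2t\,\nu\big(\mathsf L(t)\big)\,\d t\ \ge1 .
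\]
We do not assume that $\W$ is connected.

Fix hyperparameters $w>0$ and $m\in\mathbb N$.
From $x\in\W$, the geodesic slice sampler draws a level $t$ uniformly from $(0,p(x))$ and a direction $v\sim\sigma^{(x)}$.
The stepping-out procedure then produces an interval $\mathsf I$, the shrinkage procedure selects $\theta\in\mathsf I$ with $\gamma_{(x,v)}(\theta)\in\mathsf L(t)$, and the next state is $\gamma_{(x,v)}(\theta)$.
We denote the transition kernel by $K$ and refer to \cite{DGHR,Has} for its full definition.
We use only three facts from these papers.
\begin{itemize}
	\item $K$ is reversible with respect to $\pi$.
	\item $\mathsf I$ has length at most $mw$ and contains $(-\Upsilon,w-\Upsilon)$, where $\Upsilon$ is uniform on $(0,w)$ and independent of $(t,v)$.
	\item Given $t$, $v$ and $\mathsf I$, the law of $\theta$ dominates $(mw)^{-1}$ times the Lebesgue measure on $\{\theta\in\mathsf I\mid\gamma_{(x,v)}(\theta)\in\mathsf L(t)\}$. Indeed, the first proposal of the shrinkage procedure is uniform on $\mathsf I$.
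\end{itemize}

\begin{assumption}\label{A: manifold}
	One of the following holds.
	\begin{enumerate}[label=(\alph*)]
		\item $\M$ is a matrix manifold. In this case set $\chi:=1$.
		\item There are $\zeta,r>0$ with $\mathrm{Ric}\ge(d-1)\zeta$, $\mathrm{inj}(\M)\ge r$, $\|\mathcal R\|\le r^{-2}$ and $\|\nabla\mathcal R\|\le r^{-3}$, where $\mathrm{inj}$ is the injectivity radius. In this case set $\chi:=1/(\zeta r^2)\ge1$.
	\end{enumerate}
\end{assumption}

\begin{theorem}\label{Thm: main}
	There is a universal constant $C$ with the following property.
	Let Assumption \ref{A: manifold} hold, let $p$ be lower semicontinuous with $\Gamma<\infty$, and let $w\ge2D$, $m\in\mathbb N$ and $\varepsilon\in(0,1/2]$.
	\begin{enumerate}[label=(\roman*)]
		\item For every initial distribution $\mu$ with $\|\d\mu/\d\pi\|_{L^2(\pi)}\le B$,
		\[
			\tv(\mu K^n,\pi)\le\varepsilon\qquad\text{for all }n\ge\frac{mw}D\Big(\frac{B\Gamma}\varepsilon\Big)^{C\chi}.
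		\]
		\item We have
		\[
			\int_\W\tv\big(K^n(x,\cdot),\pi\big)\,\pi(\d x)\le\varepsilon\qquad\text{for all }n\ge\frac{mw}D\Big(\frac{\Gamma\log(2d)}\varepsilon\Big)^{C\chi^3}.
		\]
	\end{enumerate}
\end{theorem}

Applying (ii) with $\varepsilon^2$ in place of $\varepsilon$ gives $\tv(K^n(x,\cdot),\pi)\le\varepsilon$ for all $x$ outside a set of $\pi$-measure at most $\varepsilon$.
The geometry enters the proof only through the next statement, which is established in Appendix \ref{S: matrix} for case (a) and in Appendix \ref{S: bounded} for case (b).

\begin{proposition}\label{P: kernel}
	Under Assumption \ref{A: manifold} there are $\kappa,\Lambda>0$ and a sub-Markov kernel $P$ on $\M$ such that
	\begin{enumerate}[label=\textup{(P\arabic*)}]
		\item $\nu$ satisfies $\mathrm{LSI}(\kappa)$, $\kappa\le\Lambda\le C_0\chi\kappa$ and $\Lambda D^2\le C_0\chi d$,
		\item $\nu/C_0\le\nu P\le\nu$,
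		\item $P(x,\cdot)\le C_0\chi\,S(x,\cdot)$ for all $x\in\M$,
		\item $(Pf(x))^2\le C_0\,e^{\Lambda\,\dist(x,x')^2}Pf(x')$ for all $x,x'\in\M$ and all measurable $f:\M\to[0,1]$.
	\end{enumerate}
\end{proposition}

The Harnack inequality (P4) has two consequences.
The kernel $P$ reaches every large set from most points, and it flattens concentrated measures.

\begin{lemma}\label{L: consequences}
	Let $\lambda:=\kappa/(\kappa+2\Lambda)\ge1/(3C_0\chi)$.
	There is $q\le C\chi$ such that the following holds for all Borel sets $\sA\subseteq\M$.
	\begin{enumerate}[label=(\roman*)]
		\item If $\nu(\sA)\ge b>0$, then $\nu\{x\mid P(x,\sA)<(b/2)^q\}\le b/4$.
		\item For all $x$ we have $P(x,\sA)^2\le C_0e^{\Lambda D^2}\nu(\sA)$.
		\item If $\mu$ is a measure of mass at most one with $\mu\le B\nu$, then $(\mu P(\sA))^2\le C_0B^{1-\lambda}\nu(\sA)$.
	\end{enumerate}
\end{lemma}

\begin{proof}
	Write $u:=P\one_\sA$.

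	(i) Let $b':=b/(2C_0)$ and $\sB:=\{u\ge b'\}$.
	By (P2) we have $\int u\,\d\nu\ge2b'$, so $\nu(\sB)\ge b'$.
	Define $\rho>0$ by $e^{-\kappa\rho^2/4}=b'b/4$.
	By \eqref{Eq: concentration}, the points at distance at least $\rho$ from $\sB$ have measure at most $b/4$.
	At every other point, (P4) gives
	\[
		u\ge C_0^{-1}(b')^2e^{-\Lambda\rho^2}=C_0^{-1}(b')^2(b'b/4)^{4\Lambda/\kappa}\ge(b/2)^{C\chi}.
	\]

	(ii) Integrate (P4) over $x'\sim\nu$ and use (P2).

	(iii) We may assume that $u$ is not identically zero.
	Then $F:=\log u$ is bounded by (P4), and (P4) reads $u^2\le C_0e^{QF}$.
	Let $a:=1+\kappa/(2\Lambda)=1/(1-\lambda)$.
	H\"older's inequality, \eqref{Eq: BGL} and (P2) yield
	\[
		\Big(\int u\,\d\mu\Big)^2\le\|u^2\|_{L^a(\mu)}\le B^{1-\lambda}\|u^2\|_{L^a(\nu)}\le C_0B^{1-\lambda}\nu(\sA).\qedhere
	\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: main}]
	\emph{Step 1: comparison with $P$.}
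	A number $\theta\in[-D,D]$ lies in $(-\Upsilon,w-\Upsilon)$ with probability $1-|\theta|/w\ge1/2$.
	A point $y$ lies in $\mathsf L(t)$ with probability $\min\{1,p(y)/p(x)\}$.
	Positive and negative $\theta$ contribute equally, since $\sigma^{(x)}$ is symmetric.
	Hence, for $x\in\W$ and with $\tau:=D/(C_0\chi mw)$,
	\begin{equation}\label{Eq: domination}
		K(x,\d y)\ge\frac D{mw}\min\Big\{1,\frac{p(y)}{p(x)}\Big\}S(x,\d y)\ge\tau\min\Big\{1,\frac{p(y)}{p(x)}\Big\}P(x,\d y).
	\end{equation}
	We also record that for $s>0$ and Borel sets $\sA$,
	\begin{equation}\label{Eq: elementary}
		\pi\{p\le s\}\le s,\qquad\pi\{p>\Gamma/s\}\le s,\qquad\nu(\sA)\ge\pi(\sA)^2/\Gamma .
	\end{equation}

	\emph{Step 2: decay of variances.}
	We claim that for measurable $f:\W\to[0,1]$ and $u\in(0,1/2]$,
	\begin{equation}\label{Eq: variance}
		\Var_\pi(K^nf)\le u\qquad\text{for all }n\ge\frac{mw}D\Big(\frac\Gamma u\Big)^{C\chi}.
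	\end{equation}
	Suppose that $\Var_\pi(f)>u$, and let $\bar f:=\int f\,\d\pi$.
	Then $\int|f-\bar f|\,\d\pi>u$, so the positive and the negative part of $f-\bar f$ both have integral at least $u/2$.
	Hence both sets $\{\pm(f-\bar f)\ge u/4\}$ have $\pi$-measure at least $u/4$.
	By \eqref{Eq: elementary}, the sets
	\[
		\sA_\pm:=\{\pm(f-\bar f)\ge u/4\}\cap\{p>u/8\}
	\]
	satisfy $\nu(\sA_\pm)\ge b:=u^2/(64\Gamma)$.
	By Lemma \ref{L: consequences}(i), there is a set $\sB\subseteq\sA_+$ with $\nu(\sB)\ge b/2$ on which both $P(\cdot,\sA_+)$ and $P(\cdot,\sA_-)$ are at least $(b/2)^q$.
	For $x\in\sB$, \eqref{Eq: domination} gives $p(x)K(x,\sA_\pm)\ge\tau(u/8)(b/2)^q$.
	Moreover, $|f-Kf(x)|\ge u/4$ holds on all of $\sA_+$ or on all of $\sA_-$.
	Therefore
	\begin{align*}
		\Var_\pi(f)-\Var_\pi(Kf)&=\iint\big(f(y)-Kf(x)\big)^2K(x,\d y)\,\pi(\d x)\\
		&\ge\tau\,\frac u8\Big(\frac u4\Big)^2\Big(\frac b2\Big)^{q+1}\ge\frac D{mw}\Big(\frac u\Gamma\Big)^{C\chi}.
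	\end{align*}
	The same applies to $K^if$ as long as its variance exceeds $u$.
	These variances are non-increasing and at most one, so \eqref{Eq: variance} follows.

	By the Cauchy--Schwarz inequality, $|\mu K^n(\sA)-\pi(\sA)|^2\le B^2\,\Var_\pi(K^n\one_\sA)$.
	Thus \eqref{Eq: variance} with $u=(\varepsilon/B)^2$ proves (i).

	\emph{Step 3: splitting the chain.}
	For (ii), set $s:=\varepsilon/9$, $b:=s^2/\Gamma$, $\delta:=(b/2)^q$ and
	\[
		\sE:=\{s<p\le\Gamma/s\},\qquad\sF:=\{x\in\sE\mid P(x,\sE)\ge\delta\}.
	\]
	By \eqref{Eq: elementary} we have $\pi(\sE)\ge1-2s$ and $\nu(\sE)\ge b$.
	Lemma \ref{L: consequences}(i) gives $\pi(\sE\setminus\sF)\le(\Gamma/s)\,b/4\le s$, so $\pi(\sF)\ge1-3s$.
	For $x\in\sF$ let $R(x,\cdot):=P(x,\cdot\cap\sE)/P(x,\sE)$.
	Then $R(x,\cdot)\le P(x,\cdot)/\delta$, and \eqref{Eq: domination} gives $K(x,\cdot)\ge\vartheta R(x,\cdot)$ with $\vartheta:=\tau b\delta$.

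	We realise the chain $(X_i)_{i\ge0}$ using a sequence of independent coins with success probability $\vartheta$.
	At each visit to $\sF$ the next coin is tossed.
	On success the chain moves according to $R$, which we call a jump, and otherwise according to $(K-\vartheta R)/(1-\vartheta)$.
	Let $T_j$ be the arrival time of the $j$th jump, and set
	\[
		J:=1+\big\lceil\lambda^{-1}\log(1+\Lambda D^2)\big\rceil,\qquad n_1:=\big\lceil2J/(\vartheta s)\big\rceil .
	\]
	We apply Markov's inequality twice.
	If $X_0\sim\pi$, then with probability at least $1-6s$ at least half of $X_0,\dots,X_{n_1-1}$ lie in $\sF$.
	With probability at least $1-s$, at most $n_1/2$ coins are needed for $J$ successes.
	Hence
	\begin{equation}\label{Eq: enough jumps}
		\int_\W\mathbb P_x(T_J>n_1)\,\pi(\d x)\le7s .
	\end{equation}

	\emph{Step 4: the jumps produce a warm start.}
	Fix $x\in\W$ and let $\mu_j(\sA):=\mathbb P_x(T_j\le n_1,\ X_{T_j}\in\sA)$.
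	These measures are concentrated on $\sE$.
	With $K_0:=K-\vartheta\one_\sF R$, the kernel
	\[
		V(y,\sA):=\vartheta\sum_{i=0}^{n_1-1}K_0^i(y,\sA\cap\sF)
	\]
	gives the probability that the first jump occurs within $n_1$ steps and departs from $\sA$.
	So $V$ is sub-Markov, $\mu_1=VR(x,\cdot)$ and $\mu_{j+1}\le\mu_jVR$.
	Since $\pi K_0\le\pi$ and $\vartheta n_1\le3J/s$, we have $\pi V\le(3J/s)\,\pi(\cdot\cap\sF)\le3J\Gamma s^{-2}\nu$.

	Let $\mu$ be a measure on $\sE$ of mass at most one with $\mu\le B\nu$.
	Then $\mu\le(B/s)\pi$, so $\mu V\le3J\Gamma s^{-3}B\nu$.
	Set $\Theta:=C_0J^2\Gamma s^{-4}\delta^{-2}$.
	Lemma \ref{L: consequences}(iii) and the inequality $\sqrt z\le s/J+Jz/(4s)$ yield
	\begin{equation}\label{Eq: one jump}
		\mu VR(\sA)\le\delta^{-1}\big(3C_0J\Gamma s^{-3}B^{1-\lambda}\nu(\sA)\big)^{1/2}\le\frac sJ+\Theta B^{1-\lambda}\nu(\sA).
	\end{equation}
	Define $B_1:=\Theta e^{\Lambda D^2}$ and $B_{j+1}:=\Theta B_j^{1-\lambda}$.
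	We claim that
	\begin{equation}\label{Eq: warm}
		\mu_j(\sA)\le js/J+B_j\nu(\sA)\qquad\text{for all Borel sets }\sA .
	\end{equation}
	For $j=1$ this follows like \eqref{Eq: one jump}, using Lemma \ref{L: consequences}(ii).
	If it holds for $j$, then $\mu_j$ is the sum of $\mu:=\mu_j\wedge B_j\nu$ and a measure of mass at most $js/J$.
	So \eqref{Eq: one jump} gives the claim for $j+1$.
	Finally,
	\[
		\log B_J\le\lambda^{-1}\log\Theta+(1-\lambda)^{J-1}\Lambda D^2\le\lambda^{-1}\log\Theta+1 .
	\]

	\emph{Step 5: conclusion.}
	Let $n_2$ be the smallest integer admitted in \eqref{Eq: variance} for $u=(s^2/(4B_J))^2$.
	For a Borel set $\sA$ let $f^*:=\sup_{i\ge n_2}|K^i\one_\sA-\pi(\sA)|\le1$.
	By \eqref{Eq: maximal} we have $\int f^*\d\pi\le s^2/B_J$.
	For $n\ge n_1+n_2$, the strong Markov property at $T_J$, \eqref{Eq: warm} and the bound $p>s$ on $\sE$ give
	\begin{align*}
		|K^n(x,\sA)-\pi(\sA)|&\le\mathbb P_x(T_J>n_1)+\int f^*\d\mu_J\\
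		&\le\mathbb P_x(T_J>n_1)+s+\frac{B_J}s\int f^*\d\pi\le\mathbb P_x(T_J>n_1)+2s .
	\end{align*}
	We take the supremum over $\sA$ and integrate over $x\sim\pi$.
	By \eqref{Eq: enough jumps} the result is at most $9s=\varepsilon$.

	It remains to count the steps.
	Let $z:=\Gamma\log(2d)/\varepsilon\ge2$.
	By (P1) we have $J\le C\chi^2\log(2d)$.
	Hence $\Theta\le z^{C\chi}$ and $B_J\le z^{C\chi^2}$, and therefore $n_1+n_2\le(mw/D)\,z^{C\chi^3}$.
\end{proof}

The argument contains a purely geometric statement.

\begin{corollary}\label{C: two sets}
	Let Assumption \ref{A: manifold} hold, and let $\sA,\sB\subseteq\M$ be Borel sets with $\nu(\sA),\nu(\sB)\ge b>0$.
	A geodesic segment with uniform starting point, uniform direction and length uniform in $[0,D]$ starts in $\sA$ and ends in $\sB$ with probability at least $(b/2)^{C\chi}$.
\end{corollary}

\begin{proof}
	By (P3) and Lemma \ref{L: consequences}(i), $\int_\sA S(x,\sB)\,\nu(\d x)\ge(C_0\chi)^{-1}(3b/4)(b/2)^q$.
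\end{proof}

Unlike uniform ergodicity, Theorem \ref{Thm: main} excludes some starting points and gives only a polynomial rate.
The next result, proved in Appendix \ref{S: lower}, shows that both restrictions are needed if the dependence on the dimension is to be mild.

\begin{theorem}\label{Thm: lower}
	For every $L\ge2$ there are $c>0$ and $N_0$ such that the following holds for $N\ge N_0$ and all hyperparameters with $mw\le LD$.
	In both parts $\pi$ is the uniform distribution on a connected open set $\W$ with $\nu(\W)\ge1/2$, so that $\Gamma\le2$.
	\begin{enumerate}[label=(\roman*)]
		\item For $\M=\SO(N)$ one can choose $\W$ such that
		\[
			\sup_{x\in\W}\tv\big(K^n(x,\cdot),\pi\big)\ge1/2\qquad\text{for all }n\le e^{cd}.
		\]
		\item Let $\M$ be the product of two $N$-dimensional spheres of radii $1$ and $2$, which satisfies Assumption \ref{A: manifold}(b) with $\chi\le12$.
		For every $\varepsilon\in[e^{-cN},c]$ one can choose $\W$ such that
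		\[
			\int_\W\tv\big(K^n(x,\cdot),\pi\big)\,\pi(\d x)\ge\varepsilon\qquad\text{for all }n\le\varepsilon^{-c}.
		\]
	\end{enumerate}
\end{theorem}

We now discuss how the hyperparameters, the target and the manifold enter Theorem \ref{Thm: main}.

\begin{remark}[Hyperparameters]
	The bounds are smallest for $m=1$ and $w=2D$, a choice that is also singled out in \cite{Has}.
	Some lower bound on $mw$ is necessary.
	If $mw<D$, the sampler cannot move between two sufficiently small balls whose centres are at distance $D$.
\end{remark}

\begin{remark}[Target distribution]
	The rate in \cite{Has} involves the level set function through $\alpha:=\sup_tt\,\nu(\mathsf L(t))/\|p\|_\infty$.
	Since $\Gamma\le\|p\|_\infty\le1/\alpha$, Theorem \ref{Thm: main} remains true with $1/\alpha$ in place of $\Gamma$.
	It also covers unbounded densities.
	It is informative when the target stays at moderate $\chi^2$-divergence $\Gamma-1$ from the uniform distribution as the dimension grows.
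	For a target that is concentrated in all $d$ directions, $\Gamma$ is exponentially large, and so is our bound.
\end{remark}

\begin{remark}[Manifold and constants]
	For $\W=\M$ and positive Ricci curvature, the geometric factor is estimated in \cite{Has} by a multiple of $d^{-1/2}(\mathrm{inj}(\M)\sqrt\zeta/\uppi)^d$.
	In case (b) the similar quantity $r\sqrt\zeta=\chi^{-1/2}$ appears, but it is not raised to the power $d$.
	In return we need bounds on $\mathcal R$ and $\nabla\mathcal R$, and we do not know whether these can be dropped.
	Case (a) does not follow from case (b), which on $\SO(N)$ only allows $\chi$ of order at least $N$.
	The constant $C$ produced by our proof is large, and we have not tried to optimise it.
\end{remark}

\begin{example}[Posteriors on the Stiefel manifold]
	Let $\M$ be the manifold of orthonormal $k$-frames in $\mathbb R^N$, with $N\ge3$ and $k<N$.
	Take the uniform prior and a lower semicontinuous likelihood with values in $[0,1]$ and prior mean $a>0$.
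	The indicator function of any open constraint set of relative volume $a$ is an instance.
	Then $\Gamma\le1/a$.
	For $m=1$ and $w=2D$, the sampler needs at most $(B/(a\varepsilon))^C$ steps from a start as in Theorem \ref{Thm: main}(i), for all $N$ and $k$ and any number of modes.
\end{example}

\begin{example}[Uniform distribution on the sphere]
	The dimension cannot be removed entirely from Theorem \ref{Thm: main}(ii).
	Let $\pi=\nu$ on $\mathbb S^d$, $m=1$ and $w=2\uppi$.
	For fixed $n$ and $d\to\infty$, the inner product of $X_0$ and $X_n$ converges in law to $\prod_{i\le n}\cos\theta_i$ with independent uniform angles.
	This limit is almost surely non-zero, whereas the inner product of $X_0$ with a uniform point tends to zero.
	Hence $\tv(K^n(x,\cdot),\pi)\to1$.
\end{example}

\section*{Appendix.}
\appendix
\section{The comparison kernel on matrix manifolds}\label{S: matrix}
We prove Proposition \ref{P: kernel} in case (a).
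Let $\Pi:\mathbb R^{N\times N}\to\mathfrak m$ be the orthogonal projection.
It takes the skew-symmetric part and subtracts the diagonal blocks.
Hence it annihilates block diagonal matrices, and it increases operator and nuclear norms by a factor of at most two.

For skew-symmetric operators $X,Y$ on any Euclidean space, put $\mathcal B_XY:=\int_0^1e^{-sX}Ye^{sX}\d s$.
Then
\begin{equation}\label{Eq: Taylor}
	|e^{X+Y}-e^X|\le|Y|,\qquad\big\|e^{-X}e^{X+Y}-I-\mathcal B_XY\big\|_1\le|Y|^2/2 .
\end{equation}
Indeed, by Duhamel's formula the first and second derivatives of $t\mapsto e^{X+tY}$ are averages of products $O_1YO_2$ and $O_1YO_2YO_3$ with orthogonal $O_i$, and the first derivative at $0$ is $e^X\mathcal B_XY$.
In particular, the exponential map $\mathfrak m\ni Z\mapsto[e^Z]$ has Jacobian
\[
	\mathcal J(Z):=|\det A_Z|,\qquad A_Z:=\Pi\mathcal B_Z|_{\mathfrak m}.
\]
We call $Z_0\in\mathfrak m$ \emph{short} if $\|Z_0\|\le1/4$.
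Its length $|Z_0|$ may still be comparable to $D$.
For short $Z_0$, the map $\mathcal B_{Z_0}-I$ has norm at most $1/4$ when matrices are measured in the Frobenius or the nuclear norm.
So $A_{Z_0}^{-1}$ exists and has norm at most $2$ in both cases.
We call $Z\in\mathfrak m$ a \emph{minimal logarithm} of $g\in\SO(N)$ if $[e^Z]=[g]$ and $|Z|=\dist([I],[g])$.

The next two lemmas give second order estimates around a short matrix.
It is essential that they hold globally, without any smallness assumption on the perturbation.

\begin{lemma}\label{L: logarithm}
	Let $Z_0$ be short and $g_0:=e^{Z_0}$.
	Let $Z$ be a minimal logarithm of $g\in\SO(N)$, and let $u:=|g-g_0|$.
	Then
	\[
		|Z-Z_0|\le4u,\qquad\big\|Z-Z_0-A_{Z_0}^{-1}\Pi(g_0^{-1}g)\big\|_1\le52u^2 .
	\]
	In particular, $Z_0$ is the only minimal logarithm of $g_0$.
\end{lemma}

\begin{proof}
	For skew-symmetric $X$ set $\Phi(X):=|X|^2-|Z_0|^2-2\langle Z_0,g_0^{-1}e^X\rangle$.
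	We have $\langle Z_0,I\rangle=0$ and $\langle Z_0,\mathcal B_{Z_0}Y\rangle=\langle Z_0,Y\rangle$.
	Together with \eqref{Eq: Taylor} and $\|Z_0\|\le1/4$, this gives
	\begin{equation}\label{Eq: Bregman}
		\tfrac34|X-Z_0|^2\le\Phi(X)\le\tfrac54|X-Z_0|^2 .
	\end{equation}
	Now choose a skew-symmetric $X$ with $e^X=g$ and $\|X\|\le\uppi$.
	The path $[e^{tX}]$, $t\in[0,1]$, has length at most $|X|$, so $|Z|\le|X|$.
	Let $(a_j)$ and $(b_k)$ be orthonormal complex eigenbases of $X$ and $Z_0$, with eigenvalues $i\theta_j$ and $i\phi_k$.
	Since $|t|\le2|e^{it}-1|$ for $|t|\le\uppi+1/4$,
	\[
		|X-Z_0|^2=\sum_{j,k}|\theta_j-\phi_k|^2|a_j^*b_k|^2\le4\sum_{j,k}|e^{i\theta_j}-e^{i\phi_k}|^2|a_j^*b_k|^2=4u^2 .
	\]
	Write $z:=|Z-Z_0|$ and $e^Z=gh$ with $h\in H$.
	Then $|h-I|=|e^Z-g|\le z+u$ and
	\begin{equation}\label{Eq: coset}
		g_0^{-1}e^Z=g_0^{-1}g+(h-I)+E,\qquad E:=(g_0^{-1}g-I)(h-I),
	\end{equation}
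	where $\|E\|_1\le u(z+u)$.
	The matrix $h-I$ is block diagonal and hence orthogonal to $Z_0$.
	Thus \eqref{Eq: Bregman} yields
	\[
		\tfrac34z^2\le\Phi(Z)\le\Phi(X)-2\langle Z_0,E\rangle\le5u^2+\tfrac12u(z+u),
	\]
	which forces $z\le4u$.
	Finally, we apply $\Pi$ to \eqref{Eq: coset} and expand the left hand side by \eqref{Eq: Taylor}.
	This gives $\|A_{Z_0}(Z-Z_0)-\Pi(g_0^{-1}g)\|_1\le2(\|E\|_1+z^2/2)\le26u^2$, and the second claim follows.
\end{proof}

\begin{lemma}\label{L: Jacobian}
	For short $Z_0$ there is a linear functional $\ell$ on $\mathfrak m$ with $|\ell(Y)|\le2N\|Y\|_1$ and
	\[
		\log\mathcal J(Z_0+Y)\le\log\mathcal J(Z_0)+\ell(Y)+4N|Y|^2\qquad\text{for all }Y\in\mathfrak m .
	\]
\end{lemma}

\begin{proof}
	The operator $\mathrm{ad}_Y:X\mapsto YX-XY$ on the Euclidean space $\mathbb R^{N\times N}$ is skew-symmetric, with $|\mathrm{ad}_Y|\le2\sqrt N|Y|$ and $\|\mathrm{ad}_Y\|_1\le2N\|Y\|_1$.
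	We have $\mathcal B_Z=\int_0^1\exp(-s\,\mathrm{ad}_Z)\,\d s$.
	Let $\Delta:=A_{Z_0+Y}-A_{Z_0}$.
	Applying \eqref{Eq: Taylor} to the integrand and compressing to $\mathfrak m$, we find an operator $\Delta_1(Y)$, linear in $Y$, with
	\[
		|\Delta|\le\sqrt N|Y|,\qquad\|\Delta_1(Y)\|_1\le N\|Y\|_1,\qquad\|\Delta-\Delta_1(Y)\|_1\le N|Y|^2 .
	\]
	Every operator $T$ on $\mathfrak m$ satisfies
	\[
		\log|\det(I+T)|\le\tfrac12\big(|I+T|^2-d\big)=\tr T+\tfrac12|T|^2,
	\]
	because $\log s\le(s^2-1)/2$ for each singular value $s$ of $I+T$.
	Take $T=A_{Z_0}^{-1}\Delta$ and $\ell(Y):=\tr(A_{Z_0}^{-1}\Delta_1(Y))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P: kernel} in case (a)]
	We first bound the diameter.
	Let $k:=N-\max_in_i$, so that $d=(N^2-\sum_in_i^2)/2\ge Nk/2$.
	Let $E_0$ be the $k$-dimensional coordinate space complementary to a largest block.
	Given $g\in\SO(N)$, choose a space $E_1\supseteq E_0+gE_0$ of dimension $\min\{2k,N\}>k$.
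	There is a rotation $g'$ of $E_1$, extended by the identity, that agrees with $g$ on $E_0$.
	Then $[g']=[g]$, and $g'=e^X$ with $X$ skew-symmetric and $|X|^2\le2k\uppi^2$.
	Hence
	\begin{equation}\label{Eq: diameter}
		D^2\le4\uppi^2d/N .
	\end{equation}

	Let $\xi$ be a standard Gaussian vector in $\mathfrak m$, let $\beta_0:=1/(64\sqrt N)$, and fix $\beta\in[\beta_0,2\beta_0]$.
	The vector $\xi$ is the image under $\Pi$ of a standard Gaussian matrix, whose expected operator norm is at most $2\sqrt N$.
	So $\mathbb E\|\xi\|\le4\sqrt N$, and $\beta\xi$ is short with probability at least $1/2$.
	Let $\varphi_\beta$ be the density of $\beta\xi$, and set
	\[
		\varrho_\beta(g):=\inf\big\{\nu_{\mathfrak g}(\M)\,\varphi_\beta(Z)/\mathcal J(Z)\ \big|\ Z\text{ is a minimal logarithm of }g\big\}\in(0,\infty].
	\]
	Conjugation by $H$ preserves $\mathfrak m$, $\varphi_\beta$ and $\mathcal J$, so $\varrho_\beta(hgh')=\varrho_\beta(g)$ for $h,h'\in H$.
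	Let $\d g$ denote the Haar probability measure.
	Since the cut locus is a null set, a change of variables gives, for $f\ge0$,
	\begin{equation}\label{Eq: below Gaussian}
		\int f([g])\varrho_\beta(g)\,\d g\le\mathbb E\big[f([e^{\beta\xi}])\one_{\{\beta|\xi|\le D\}}\big].
	\end{equation}

	Let $Z_0$ be short and $g_0:=e^{Z_0}$.
	We expand the quadratic function $\log\varphi_\beta$ at $Z_0$ and use $\beta^{-2}\le CN$ and Lemma \ref{L: Jacobian}.
	This gives, for all $Y\in\mathfrak m$,
	\[
		\log\frac{\varphi_\beta}{\mathcal J}(Z_0+Y)\ge\log\frac{\varphi_\beta}{\mathcal J}(Z_0)+\ell'(Y)-CN|Y|^2,
	\]
	where $\ell'(Y):=-\beta^{-2}\langle Z_0,Y\rangle-\ell(Y)$ satisfies $|\ell'(Y)|\le CN\|Y\|_1$.
	By Lemma \ref{L: logarithm}, it follows that for all $g\in\SO(N)$,
	\[
		\log\varrho_\beta(g)\ge a_{\beta,Z_0}(g):=\log\varrho_\beta(g_0)+\ell'\big(A_{Z_0}^{-1}\Pi(g_0^{-1}g)\big)-CN|g-g_0|^2,
	\]
	with equality at $g=g_0$.
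	On $\SO(N)$ we have $|g-g_0|^2=2N-2\langle g_0,g\rangle$.
	By duality of the norms, $a_{\beta,Z_0}$ is therefore of the form
	\begin{equation}\label{Eq: affine}
		a(g)=\mathrm{const}+\langle T,g\rangle\qquad\text{with }\|T\|\le C_1N .
	\end{equation}
	So $e^{a}$ is a multiple of a matrix von Mises--Fisher density.
	For skew-symmetric $U$ we have $\|e^U+e^{-U}-2I\|_1\le|U|^2$.
	Hence every function of the form \eqref{Eq: affine} satisfies $2a(g)\le a(e^Ug)+a(e^{-U}g)+C_1N|U|^2$.
	This form is preserved under $g\mapsto hgh'$, so the function
	\[
		\tilde\varrho_\beta(g):=\sup\big\{\exp a_{\beta,Z_0}(hgh')\ \big|\ Z_0\text{ short},\ h,h'\in H\big\}
	\]
	satisfies
	\begin{equation}\label{Eq: three points}
		\tilde\varrho_\beta(g)^2\le e^{C_1N|U|^2}\,\tilde\varrho_\beta(e^Ug)\,\tilde\varrho_\beta(e^{-U}g).
	\end{equation}
	It is lower semicontinuous in $(\beta,g)$ and invariant under $H$ on both sides.
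	Moreover $\tilde\varrho_\beta\le\varrho_\beta$, with equality on $e^{Z_0}H$ for all short $Z_0$.
	The exponential map is injective on short matrices by Lemma \ref{L: logarithm}.
	Thus $c_\beta:=\int\tilde\varrho_\beta\,\d g$ is at least the probability that $\beta\xi$ is short, and $c_\beta\in[1/2,1]$.

	We define
	\[
		P_\beta f([g]):=\int\tilde\varrho_\beta(g^{-1}g')f([g'])\,\d g',\qquad P:=\frac1{\beta_0}\int_{\beta_0}^{2\beta_0}P_\beta\,\d\beta,
	\]
	and we set $\kappa:=(N-2)/4$ and $\Lambda:=C_1N$.

	(P1) The group $\SO(N)$ has Ricci curvature $\kappa$ \cite{Meckes}.
	Its logarithmic Sobolev inequality, applied to $H$-invariant functions, is $\mathrm{LSI}(\kappa)$ for $\nu$.
	The remaining inequalities follow from $N\ge3$ and \eqref{Eq: diameter}.

	(P2) We have $P_\beta1=c_\beta$ and $\nu P_\beta=c_\beta\nu$.

	(P3) For $\beta$ uniform on $[\beta_0,2\beta_0]$, the length $\beta|\xi|$ is independent of the direction of $\xi$, and its density is at most
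	\begin{equation}\label{Eq: radial}
		\frac{\mathbb E|\xi|^{-1}}{\beta_0}=\frac{\mathbb E|\xi|}{(d-1)\beta_0}\le\frac2{\beta_0\sqrt d}.
	\end{equation}
	By \eqref{Eq: diameter} this is at most $C/D$, so \eqref{Eq: below Gaussian} gives $P\le CS$.

	(P4) Write $x=[g]$ and $x'=[ge^U]$ with $U\in\mathfrak m$ and $|U|=\dist(x,x')$.
	By \eqref{Eq: three points} and the Cauchy--Schwarz inequality,
	\[
		\big(P_\beta f(x)\big)^2\le e^{\Lambda|U|^2}P_\beta f(x')\,P_\beta f([ge^{-U}])\le e^{\Lambda|U|^2}P_\beta f(x').
	\]
	By Jensen's inequality this persists after averaging over $\beta$.
\end{proof}

\section{The comparison kernel under curvature bounds}\label{S: bounded}
We prove Proposition \ref{P: kernel} in case (b).
The statement is scale invariant, so we assume $r=1$.
Then $1\le D\le\uppi\sqrt\chi$ by Myers' theorem.
We start with a Jacobi field estimate whose constant does not depend on the dimension.
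Estimates of this kind are used in \cite{LV, CB, Jiang}, and we include a proof for completeness.

\begin{lemma}\label{L: Jacobi}
	Let $\delta:=\dist(x,x')\le1/4$, and identify $T_{x'}\M$ with $T_x\M$ by parallel transport along the minimizing geodesic.
	For $|v|<1/4$ let $v+F(v)$ be the vector of length less than $1/2$ with $\Exp_{x'}(v+F(v))=\Exp_x(v)$.
	Then $|F(v)|\le C_2\delta$ and $\|F'(v)\|\le C_2\delta$, where $F'$ is the differential.
	Moreover, the Jacobian of $\Exp_x$ at $v$ is at least $(6/7)^d$.
\end{lemma}

\begin{proof}
	Let $c:[0,\delta]\to\M$ be the unit speed geodesic from $x$ to $x'$, and let $y:=\Exp_x(v)$.
	Let $\alpha(s,\cdot):[0,1]\to\M$ be the minimizing geodesic from $c(s)$ to $y$, which is smooth in $s$ since $\mathrm{inj}(\M)\ge1$.
	Put $V:=\partial_t\alpha$ and $Y:=\partial_s\alpha$, so that $|V|\le1/2$.
	We use an orthonormal frame that is parallel along $c$ and along each $\alpha(s,\cdot)$.
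	In this frame $\mathcal R(\cdot,V)V$ has a matrix $R_s(t)$ of norm at most $1/4$.

	Dots denote derivatives in $t$.
	By Taylor's formula, a solution of $\ddot X+R_sX=f$ on $[0,1]$ satisfies
	\begin{equation}\label{Eq: ODE}
		\sup|X|\le\tfrac87\big(|X(0)|+|\dot X(0)|+\sup|f|\big),
	\end{equation}
	and, if $f=0$, also $|X(1)-X(0)-\dot X(0)|\le\frac18\sup|X|$.
	The Jacobi field $Y$ has $|Y(0)|=1$ and $Y(1)=0$.
	Hence $|\dot Y(0)|\le4/3$ and $|Y|,|\dot Y|\le3$.
	Since $F(v)=\int_0^\delta\dot Y(s,0)\,\d s$, this bounds $F$.

	Let $A_s$ be the matrix solution of $\ddot A_s+R_sA_s=0$ with $A_s(0)=0$ and $\dot A_s(0)=I$.
	Then $A_s(1)$ represents the differential of $\Exp_{c(s)}$ at $V(s,0)$.
	We have $\|A_s\|\le8/7$ and $\|A_s(1)-I\|\le1/7$, which gives the bound on the Jacobian.

	Let $\Omega(s,t)$ be the matrix of the covariant $s$-derivative of the frame.
	It vanishes at $t=0$, and $\dot\Omega$ is the matrix of $\mathcal R(V,Y)$, so $\|\Omega\|\le3/2$.
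	The derivative $\partial_sR_s$ is the sum of the matrices of $(\nabla_Y\mathcal R)(\cdot,V)V$, $\mathcal R(\cdot,\dot Y)V$ and $\mathcal R(\cdot,V)\dot Y$ and of a commutator of $R_s$ with $\Omega$.
	Hence $\|\partial_sR_s\|\le C$.
	Differentiating the equation for $A_s$ in $s$ and applying \eqref{Eq: ODE} yields $\|\partial_sA_s(1)\|\le C$.
	The frames at $y$ for $s=0$ and $s=\delta$ differ by an orthogonal matrix $O$ with $\|O-I\|\le3\delta/2$.
	By the chain rule $I+F'(v)=A_\delta(1)^{-1}OA_0(1)$, so $\|F'(v)\|\le C\delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P: kernel} in case (b)]
	Let $\beta_0:=1/(80\sqrt d)$.
	For $\beta\in[\beta_0,2\beta_0]$ let $\varphi_\beta$ be the centred Gaussian density on $T_x\M$ with covariance $\beta^2I$.
	We combine a local Gaussian kernel with a global kernel of small mass:
	\begin{align*}
		G_\beta f(x)&:=\int_{|v|<1/4}f\big(\Exp_x(v)\big)\varphi_\beta(v)\,\d v,\\
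		Tf(x)&:=\frac1{\upomega_{d-1}}\int_\M f(y)\,e^{-2d(1+\dist(x,y))}\,\nu_{\mathfrak g}(\d y).
	\end{align*}
	Let $P$ be the average of $(G_\beta+T)/2$ over $\beta\in[\beta_0,2\beta_0]$.
	We take $\kappa:=(d-1)/\chi$ and $\Lambda:=Cd$ with $C$ sufficiently large.
	Then (P1) holds.

	As in \cite{Has}, Bishop's volume comparison in polar coordinates gives, for $f\ge0$,
	\[
		Tf(x)\le\int_{U_x\M}\int_0^Df\big(\gamma_{(x,v)}(\theta)\big)\,\theta^{d-1}e^{-2d(1+\theta)}\,\d\theta\,\sigma^{(x)}(\d v).
	\]
	Since $\theta^{d-1}\le e^{d\theta}$, we get $T1\le e^{-2d}$ and $T\le DS$.
	By \eqref{Eq: radial}, the average of the $G_\beta$ is at most $160\,DS$.
	This proves (P3).
	The kernel $T$ is symmetric, so $\nu T\le\nu$.
	The geodesic flow preserves the Liouville measure, so $\nu G_\beta=c_\beta\nu$ with $c_\beta:=G_\beta1\in[1/2,1]$.
	This proves (P2).

	For (P4), let $0\le f\le1$ and $\delta:=\dist(x,x')$.
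	By the triangle inequality $Tf(x)\le e^{2d\delta}Tf(x')$, and hence
	\begin{equation}\label{Eq: Harnack T}
		\big(Tf(x)\big)^2\le e^{2d\delta-2d}\,Tf(x')\le e^{d\delta^2}Tf(x').
	\end{equation}
	Next we compare $G_\beta$ with $T$.
	The ball of radius $a:=\beta\sqrt d\in[1/80,1/40]$ has Gaussian measure at most one.
	This implies $\upomega_{d-1}\varphi_\beta(0)\le d\,e^{d/2}a^{-d}\le(80e)^d$.
	By Lemma \ref{L: Jacobi}, the density of $G_\beta(x,\cdot)$ with respect to $T(x,\cdot)$ at $\Exp_x(v)$, $|v|<1/4$, is therefore at most
	\begin{equation}\label{Eq: ratio}
		(7/6)^d(80e)^de^{-800d|v|^2}e^{5d/2}\le e^{d(9-800|v|^2)}.
	\end{equation}
	Let $\delta_0:=1/(8C_2)$.
	If $\delta\ge\delta_0$, then \eqref{Eq: Harnack T} and \eqref{Eq: ratio} give
	\[
		\big(G_\beta f(x)\big)^2\le e^{18d+d\delta^2}Tf(x')\le e^{Cd\delta^2}Tf(x').
	\]
	Now let $\delta<\delta_0$.
	The bound \eqref{Eq: ratio} is less than one for $|v|\ge1/8$, so
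	\[
		G_\beta f(x)\le Tf(x)+I_0,\qquad I_0:=\int_{|v|<1/8}f\big(\Exp_x(v)\big)\varphi_\beta(v)\,\d v .
	\]
	By Lemma \ref{L: Jacobi}, both maps $v\mapsto v\pm F(v)$ send $\{|v|<1/8\}$ injectively into $\{|v|<1/4\}$.
	Put $\psi_\pm(v):=\varphi_\beta(v\pm F(v))\det(I\pm F'(v))$.
	In the product of these two functions the first order terms cancel:
	\[
		\psi_+\psi_-=\varphi_\beta^2\,e^{-|F|^2/\beta^2}\det\big(I-(F')^2\big)\ge\varphi_\beta^2\,e^{-Cd\delta^2}.
	\]
	The Cauchy--Schwarz inequality and a change of variables in each factor give
	\[
		I_0^2\le e^{Cd\delta^2}\int_{|v|<1/8}f\big(\Exp_x(v)\big)\psi_+(v)\,\d v\int_{|v|<1/8}\psi_-(v)\,\d v\le e^{Cd\delta^2}G_\beta f(x').
	\]
	Together with \eqref{Eq: Harnack T}, this shows in both cases that $(G_\beta+T)/2$ satisfies (P4).
	By Jensen's inequality, so does $P$.
\end{proof}

\section{Lower bounds}\label{S: lower}
Both parts of Theorem \ref{Thm: lower} rest on a set from which most geodesics miss the bulk of the manifold.

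\begin{lemma}\label{L: trap}
	Let $\sA,\sB\subseteq\M$ be disjoint open sets, with $\sA$ non-empty and connected and $\nu(\sB)\ge7/8$.
	Let $\eta>0$, and suppose that for each $x\in\sA$ the segment $\gamma_{(x,v)}([-LD,LD])$ meets $\sB$ with $\sigma^{(x)}$-probability at most $\eta$.
	Then there is a connected open set $\W\supseteq\sA$ with $\nu(\W)\ge1/2$ such that, for $\pi$ uniform on $\W$ and $mw\le LD$,
	\[
		\int_\sA\tv\big(K^n(x,\cdot),\pi\big)\,\pi(\d x)\ge\frac{\pi(\sA)}2\qquad\text{for all }n\le\frac1{8\eta}.
	\]
\end{lemma}

\begin{proof}
	Choose finitely many components of $\sB$ of total measure at least $1/2$, and join each of them to $\sA$ by a geodesic segment.
	These segments are null sets, so they have connected open neighbourhoods whose union $\sE$ satisfies $\nu(\sE)\le\eta\,\nu(\sA)$.
	Let $\W$ be the union of $\sA$, $\sE$ and the chosen components.
	By invariance of $\pi$,
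	\[
		\int_\sA K(x,\W\setminus\sA)\,\pi(\d x)\le\eta\,\pi(\sA)+\pi(\sE)\le2\eta\,\pi(\sA).
	\]
	A union bound over the steps of the stationary chain gives $\int_\sA K^n(x,\sA)\,\pi(\d x)\ge(1-2n\eta)\pi(\sA)\ge\frac34\pi(\sA)$.
	Since $\pi(\sA)\le1/4$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm: lower}]
	In this proof $c'>0$ denotes constants that depend only on $L$.

	(i) Here $D\le\uppi\sqrt N$.
	For $v$ uniform among the skew-symmetric matrices with $|v|=1$, set $\psi_N(t,v):=N^{-1}\tr\exp(t\sqrt Nv)$.
	By Wigner's semicircle law \cite{BS}, $\psi_N(t,v)$ converges in probability to $\psi(t):=J_1(2t)/t$, where $J_1$ is the Bessel function and $\psi(0)=1$.
	By \eqref{Eq: Taylor} we have $|\psi_N(t,v)-\psi_N(t',v')|\le|tv-t'v'|$.
	Concentration of measure on $\mathbb S^{d-1}$, applied on a finite grid of values of $t$, shows for fixed $t_0,\alpha>0$ and large $N$ that
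	\begin{equation}\label{Eq: semicircle}
		\sup_{|t|\le t_0}|\psi_N(t,v)-\psi(t)|<\alpha
	\end{equation}
	fails with a probability that is exponentially small in $d$.

	For every $t$ there is $j\in\mathbb N$ with $\psi(jt)\ne0$.
	Indeed, the large zeros of $J_1$ tend to $\uppi/4$ modulo $\uppi$, and this cannot hold for both sequences $(2j|t|)_j$ and $(4j|t|)_j$.
	By compactness there are $j_0$ and $\alpha>0$, depending only on $L$, with $\max_{j\le j_0}|\psi(jt)|\ge3\alpha$ for $|t|\le\uppi L$.
	Let $t_0:=j_0\uppi L$, let $\sA$ be the open ball of radius $\alpha\sqrt N/j_0$ around $I$, and let
	\[
		\sB:=\{g\mid|\tr g^j|<\alpha N\text{ for }j=1,\dots,j_0\}.
	\]
	The eigenvalues of a Haar distributed matrix equidistribute on the circle \cite{Meckes}, so $\nu(\sB)\to1$.
	For $x\in\sA$, $g\in\SO(N)$ and $j\le j_0$ we have $|\tr(xg)^j-\tr g^j|\le j\sqrt N|x-I|<\alpha N$.
	So \eqref{Eq: semicircle} implies $xe^{\theta v}\notin\sB$ for all $|\theta|\le LD$.
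	In particular $\sA\cap\sB=\emptyset$.
	Lemma \ref{L: trap} with $\eta=e^{-c'd}$ proves (i).

	(ii) Assumption \ref{A: manifold}(b) holds with $r=1$ and $\zeta=(N-1)/(8N-4)\ge1/12$, and $D=\sqrt5\,\uppi$.
	We write points as $(x,2y)$ with $x,y\in\mathbb S^N$.
	A unit tangent vector is $(au,bu')$ with unit vectors $u\perp x$ and $u'\perp y$, and with $a,b\ge0$, $a^2+b^2=1$.
	Its geodesic is given by
	\[
		x(\theta)=x\cos(a\theta)+u\sin(a\theta),\qquad y(\theta)=y\cos(b\theta/2)+u'\sin(b\theta/2).
	\]
	For $t\in[N^{-1/2},1/2]$ let $\sA:=\{x_1>t,\ y_1>t\}$ and $\sB:=\{|x_1|<t/5,\ |y_1|<t/5\}$.
	Suppose that the geodesic starts in $\sA$ and that
	\begin{equation}\label{Eq: good direction}
		|a-b|\le1/(10LD),\qquad|u_1|\le t/5,\qquad|u_1'|\le t/5 .
	\end{equation}
	We have $\max\{|\cos\phi|,|\cos2\phi|\}\ge1/2$ for all $\phi$.
	So for $|\theta|\le LD$ one of $|\cos(a\theta)|$ and $|\cos(b\theta/2)|$ is at least $2/5$, and the segment misses $\sB$.

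	By concentration of measure on spheres, \eqref{Eq: good direction} fails with probability at most $\eta:=Ce^{-c'Nt^2}$, and $\nu(\sB)\ge1-\eta$.
	The density of $x_1$ is proportional to $(1-x_1^2)^{(N-2)/2}$.
	Integrating it over $[t,t+1/(4\sqrt N)]$ gives $\nu(\sA)\ge e^{-C'Nt^2}$ with a universal constant $C'$.
	Choose $t$ such that $e^{-C'Nt^2}=2\varepsilon$.
	If $c$ is small enough and $\varepsilon\in[e^{-cN},c]$, then $t\in[N^{-1/2},1/2]$ and $8\eta\le\varepsilon^c$.
	Since $\pi(\sA)\ge\nu(\sA)\ge2\varepsilon$, Lemma \ref{L: trap} proves (ii).
\end{proof}

\end{document}
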